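# Limits to the Verification of Risk Measure Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a bank can understate its average risk without being detected by a test that correct forecasts would pass. Tests see only forecasts and losses. The data may be dependent and non-stationary, but their conditional distributions lie within relative entropy $h$ per period of a benchmark model. We find the order of the undetectable understatement for the distortion risk measures $\int \mathrm{VaR}_u\,\mu(du)$, subject to a condition on $\mu$ at the extreme levels. For a light-tailed benchmark, and excluding the mean, it is $h^{3/4}$ times the square root of the probability that two independent levels drawn from $\mu$ lie within $\sqrt h$ of each other. Thus VaR, which is elicitable, has the worst order in the class, $h^{3/4}$, and we show that its exact constant is Kiefer's constant from the Bahadur representation. CVaR, which is not elicitable, has order $h$, and no risk measure except the mean does better. Power tails add a term whose order is the same for VaR and CVaR. The reversal also occurs without a benchmark: for $N$ candidate models and $n$ observations the minimax orders are $\sqrt{\log N/n}$ for VaR and $n^{-1/2}+\log N/n$ for CVaR.

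JEL classification: C12, C44, C53, G17

Key words: Risk measures, backtesting, prequential statistics, elicitability, relative entropy, Bahadur–Kiefer representation.

## 1. Introduction

The capital held against a trading book is driven by a time average of the risk figures that the bank reports. The supervisor must judge these figures from one realised loss per forecast. Davis (2016) studied this problem within the prequential theory of Dawid and Vovk (1999). He showed that correct value at risk (VaR) forecasts satisfy a calibration test under almost no conditions on the data, whereas his corresponding result for mean-type measures such as expected shortfall (CVaR) needs substantial ones. He concluded that VaR is uniquely well suited to verification, and that CVaR is compromised by its dependence on the tail. He left open how backtesting is related to elicitability, a property that VaR has and CVaR lacks (Gneiting, 2011).

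A calibration theorem says that correct forecasts pass. The supervisor needs a statement in the other direction, namely a bound on the error of forecasts that pass. The 'nonsense' predictors of Holzmann and Eulert (2014) show that the usual tests give no such bound. We determine the best bound that any test can give. Throughout, losses are positive, $m_p(F)=\int|y|^pF(dy)$ and $q_u(F)=\inf\{y:F(y)\ge u\}$.

**Definition 1.1.** (i) A *risk measure* is a measurable real function $\mathfrak s$ of distributions with finite mean that is monotone in the stochastic order, commutes with increasing affine transformations of the loss, and satisfies $|\mathfrak s(F)|\le Cm_1(F)$.

(ii) A *distortion risk measure* is one of the form
$$\mathfrak s_\mu(F)=\int_0^1q_u(F)\,\mu(du),$$
where $\mu$ is a probability measure on $(0,1)$. We require that, for some $\alpha\in(0,\frac12)$, $\mu$ has a constant density, possibly zero, on each of $(0,\alpha)$ and $(1-\alpha,1)$.

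The point mass $\mu=\delta_\beta$ gives $\mathrm{VaR}_\beta$. The uniform distribution on $(\beta,1)$ gives $\mathrm{CVaR}_\beta$, and the uniform distribution on $(0,1)$ gives the mean. Range VaR and finite mixtures of all these are also covered.

Suppose that the true conditional distributions improve on the supervisor's benchmark by at most $h$ per period in expected logarithmic score. Let $\Delta(h)$ be the average understatement that remains possible under the best backtest. For a light-tailed benchmark and any distortion risk measure other than the mean, we prove that
$$\Delta(h)\asymp h^{3/4}\,\gamma_\mu(\sqrt h)^{1/2},\qquad \gamma_\mu(a)=(\mu\otimes\mu)\{|u-v|\le a\}.\tag{1.1}$$
The order therefore depends on how concentrated $\mu$ is, and not on elicitability. VaR and the mean are the only elicitable members of the class (Kou and Peng, 2016), and they lie at its opposite extremes. In this sense CVaR, reported on its own, is easier to verify than VaR.

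Most work on backtesting concerns the construction of valid tests. Fissler and Ziegel (2016) showed that the pair (VaR, CVaR) is jointly elicitable, and Nolde and Ziegel (2017) developed conditional calibration tests. Wang, Wang and Ziegel (2025) and Oestmann and Dickhaus (2026) construct and characterise e-statistics, and Wang and Yu (2026) test CVaR alone under an AR–GARCH structure.

The closest work in this field is that of Acerbi and Szekely (2017, 2019). They observed that the VaR backtest does not measure the size of a forecast error, and that an error in VaR biases their CVaR backtest only to second order. We use the second observation in Lemma 4.2. Their statements concern particular forms of test, while our lower bounds apply to all tests.

Several ideas come from other fields. Minimax analysis in a neighbourhood of a pilot model follows Balakrishnan, Kennedy and Wasserman (2023). Splitting a distribution in order to move its quantiles is familiar in information design, where there is no constraint on the information used (Yang and Zentefis, 2024). The expansion behind our tests is that of Bahadur (1966), with the remainder now controlled by relative entropy instead of by sampling.

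The remaining sections are arranged as follows. Section 2 defines $\Delta$ and collects the tools. Section 3 proves a lower bound for every risk measure except the mean. The main result is Theorem 4.1, which gives (1.1) and its extension to power tails. Section 5 finds the exact constant for VaR, with half of the proof deferred to Appendix A. Section 6 gives the finite-sample result, and Section 7 discusses what elicitability does provide.

## 2. Verification of Predictions

### 2.1 Backtests

A *model* is a sequence of losses $Y_1,Y_2,\ldots$ adapted to a filtration $(\mathcal G_k)$, which may include the bank's private information. We write $F_k$ for the conditional distribution of $Y_k$ given $\mathcal G_{k-1}$. A *forecaster* is any sequence of real $\mathcal G_{k-1}$-measurable variables $\pi_k$. It is *correct* if $\pi_k=\mathfrak s(F_k)$ for all $k$. With the notation $\mathbb A_n[z]=n^{-1}\sum_{k\le n}z_k$, its *understatement* is
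$$U=\limsup_{n\to\infty}\mathbb A_n[\mathfrak s(F)-\pi].$$

**Definition 2.1.** A *backtest* for $\mathfrak s$ in a class $\mathcal P$ of models is a Borel set $A$ of sequences $(\pi_k,Y_k)_{k\ge1}$ that has probability one, in every model of $\mathcal P$, when the forecaster is correct. The *undetectable understatement* is the infimum of those $\theta\ge0$ for which some backtest satisfies
$$\mathbb P[A\cap\{U>\theta\}]=0\quad\text{for every model in $\mathcal P$ and every forecaster.}$$

The only restriction on the test is the weak prequential principle: it uses the forecasts and the outcomes and nothing else. It may be tailored to $\mathcal P$.

### 2.2 The class of models

Fix a benchmark distribution $R$, concentrated on an open interval $I$ on which it has a positive, locally Lipschitz density $f$. Put $Q=R^{-1}$, and note that $Q'$ is locally Lipschitz on $(0,1)$. If the supervisor uses a location–scale model such as GARCH, then $R$ is its innovation distribution, and losses and forecasts are expressed in standardised units. Let
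$$D(G)=\int H(dG/dR)\,dR,\qquad H(t)=t\log t-t+1,$$
be the relative entropy of $G$ with respect to $R$.

Fix $p>1$ and $B$ with $m_p(R)<B<\infty$. Let $\mathcal P_h$ be the class of models in which, almost surely,
$$\limsup_n\mathbb A_n[D(F)]\le h,\qquad\limsup_n\mathbb A_n[m_p(F)]\le B.\tag{2.1}$$
Some control of the tail is needed even for the mean (Bahadur and Savage, 1956). Nothing is assumed about stationarity or dependence. We write $\Delta_{\mathfrak s}(h)$ for the undetectable understatement in $\mathcal P_h$.

We consider two kinds of benchmark, each with its own tail term $\tau$.

* *Light tails:* $\int e^{c|y|}R(dy)<\infty$ for some $c>0$. Here $\tau(h)=h$.
* *Power tails:* $f(y)\ge y^{-L}$ for some $L$ and all large $y$. Here $\tau(h)=\big(h/\log(1/h)\big)^{1-1/p}$.

Until Section 6, $h>0$ is sufficiently small. The positive constants $c$ and $C$, and those implied by $\asymp$, may depend on $R,p,B$ and the risk measure, but not on $h$. In both cases $\tau(h)\ge h$.

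### 2.3 Indistinguishable forecasters

The lower bounds in Sections 3–5 come from the following lemma. Its proof needs only independent losses and deterministic forecasts.

**Lemma 2.2.** *Let $(X,F,G)$ be a random triple, taking finitely many values, that consists of a number and two distributions. Suppose that $X=\mathfrak s(F)$ and $\mathbb E[F|X]=\mathbb E[G|X]$. Suppose also that $\mathbb ED(F),\mathbb ED(G)\le h$ and $\mathbb Em_p(F)\le B$. Then*
$$\Delta_{\mathfrak s}(h)\ge\mathbb E[\mathfrak s(G)-X].$$

*Proof.* Let $A$ be a backtest. Take i.i.d. copies $(X_k,F_k,G_k)$ and, given these, draw the $Y_k$ independently from $F_k$. For almost every sequence of triples, $\bigotimes F_k$ is a model in $\mathcal P_h$ in which the forecasts $X_k$ are correct. Hence $(X_k,Y_k)_k\in A$ with probability one.

Now draw $Y_k$ from $G_k$ instead. The pairs $(X_k,Y_k)$ are i.i.d. with the same law as before, so they still lie in $A$ almost surely. Note that $\mathbb Em_p(G)=\mathbb Em_p(F)$. By Fubini's theorem and the strong law, for almost every sequence of triples the model $\bigotimes G_k$ is in $\mathcal P_h$, the forecasts $X_k$ pass almost surely, and $U=\mathbb E[\mathfrak s(G)-X]$. □

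### 2.4 Some inequalities

We use three standard facts. The first is the martingale strong law. For $\mathcal G_k$-measurable $\xi_k$,
$$\frac1n\sum_{k\le n}\big(\xi_k-\mathbb E[\xi_k|\mathcal G_{k-1}]\big)\to0\quad\text{a.s. on }\Big\{\sup_n\frac1n\sum_{k\le n}\mathbb E[|\xi_k|^p|\mathcal G_{k-1}]<\infty\Big\}.\tag{2.2}$$
This follows from Hall and Heyde (1980, Theorem 2.18), with exponent $\min(p,2)$, by localisation and summation by parts.

The second is Pinsker's inequality. If $D(G)<\infty$ then $G$ is continuous, and
$$|G(y)-R(y)|\le\sqrt{D(G)/2},\qquad|R(q_u(G))-u|\le\sqrt{D(G)/2}.\tag{2.3}$$

For the third, let $G\ll\nu$ be finite measures, let $J$ be a Borel set, and put $d=\int_JH(dG/d\nu)\,d\nu$. Then
$$|G(J)-\nu(J)|\le\sqrt{2d\min\{G(J),\nu(J)\}}+2d.\tag{2.4}$$
Indeed, with $a=G(J)$ and $b=\nu(J)$, Jensen's inequality and Taylor's formula give $d\ge bH(a/b)\ge(a-b)^2/(2\max(a,b))$. Now write $\max(a,b)=\min(a,b)+|a-b|$ and solve the quadratic inequality.

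**Lemma 2.3.** *On a path satisfying (2.1), let $E$ be a set of dates with upper frequency at most $C_1h$. Then $\limsup_n\mathbb A_n[(1+m_1(F))\mathbf 1_E]\le C\tau(h)$, where $C$ depends also on $C_1$.*

*Proof.* We use the variational inequality $\int\phi\,dG\le D(G)+\log\int e^\phi dR$. For light tails, $\phi=c|y|$ gives $m_1(G)\le C(1+D(G))$, which suffices.

For power tails, take $\phi=\log(1+|y|)$ and $M^p=h^{-1}\log(1/h)$. Since
$$|y|\le\frac{M}{\log(1+M)}\,\phi(y)+M^{1-p}|y|^p,$$
we obtain $m_1(G)\le Ch^{-1}\tau(h)(1+D(G))+\tau(h)m_p(G)$. Now average over $E$. □

## 3. Risk Measures Other Than the Mean

For the mean, (2.2) shows that $\{\mathbb A_n[Y-\pi]\to0\}$ is a backtest, and that $U=0$ on it. So $\Delta(h)=0$. No other risk measure behaves like this.

**Theorem 3.1.** *If a risk measure $\mathfrak s$ differs from the mean at some compactly supported distribution, then $\Delta_{\mathfrak s}(h)\ge c\,\tau(h)$.*

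*Proof.* Consider the following two properties, for $0<t<1$.

(a) $\mathfrak s(tF_1+(1-t)F_2)\ge t\,\mathfrak s(F_1)+(1-t)\,\mathfrak s(F_2)$.

(b) If $\mathfrak s(F_1)=\mathfrak s(F_2)=x$, then $\mathfrak s(tF_1+(1-t)F_2)\le x$.

We first show that if both hold for all distributions with bounded density and compact support, then $\mathfrak s$ is the mean on compactly supported distributions.

Adding an independent uniform variable on $[0,\varepsilon]$ to the loss raises $\mathfrak s$ by an amount in $[0,\varepsilon]$. Letting $\varepsilon\to0$ extends (a) to finitely supported distributions. It also extends (b), once the two smoothed distributions have been shifted down, each by at most $\varepsilon$, to have the value $x$. Together, (a) and (b) show that the level sets of $\mathfrak s$ are convex.

Put $\varphi(t)=\mathfrak s(t\delta_1+(1-t)\delta_0)$. This function is concave, with $\varphi(0)=0$, $\varphi(1)=1$ and $t\le\varphi(t)\le Ct$. For small $t>0$ let $x=\varphi(t)\in(0,1)$. We have the identity
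$$t\,[t\delta_1+(1-t)\delta_0]+(1-t)\delta_x=t\,[t\delta_1+(1-t)\delta_x]+(1-t)[t\delta_0+(1-t)\delta_x].$$
The left side mixes two distributions of value $x$, so it has value $x$. Applying (a) to the right side gives
$$x\ge t\,[x+(1-x)x]+(1-t)\,x\,\varphi(1-t),$$
which rearranges to
$$\frac{1-\varphi(1-t)}t\ge\frac{1-\varphi(t)}{1-t}.$$
The right side tends to 1 as $t\to0$. By concavity the left side is nondecreasing on $(0,1]$, and it equals 1 at $t=1$. It is therefore constant, and $\varphi(t)=t$.

Thus $\mathfrak s$ is the mean on two-point distributions. Every finitely supported distribution is a finite mixture of distributions that have the same mean and at most two atoms. So $\mathfrak s$ is the mean on these also. Monotonicity extends the conclusion to compact supports.

Under the hypothesis of the theorem, then, (a) or (b) fails for some $F_1,F_2$ with bounded densities and compact supports. Let $\bar F$ be the offending mixture, and let $F_*$ equal $F_1$ or $F_2$ with probabilities $t$ and $1-t$. If (a) fails, take $(X,F,G)=(\mathfrak s(\bar F),\bar F,F_*)$. If (b) fails, take $(X,F,G)=(x,F_*,\bar F)$. In both cases $X=\mathfrak s(F)$ is constant, $\mathbb EF=\mathbb EG$ and $\mathbb E[\mathfrak s(G)-X]>0$. Increasing affine transformations preserve these properties.

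We use such a triple with probability $\varepsilon$, and $(\mathfrak s(R),R,R)$ otherwise. For light tails, move the supports into a compact subinterval of $I$ and take $\varepsilon=ch$. For power tails, move them into $[1,2]$ and then multiply by $M$, where $M^p=h^{-1}\log(1/h)$. The entropies are then at most $C\log M$ and the moments at most $(2M)^p$, and we take $\varepsilon=ch/\log(1/h)$. For small $c$ the conditions of Lemma 2.2 hold. The resulting understatement is a fixed multiple of $\varepsilon$ in the first case and of $\varepsilon M$ in the second. □

Convexity of level sets is the classical necessary condition for elicitability (Weber, 2006; Gneiting, 2011). The proof shows that verifying an average requires concavity under mixing as well. VaR has only the first of these properties and CVaR only the second.

## 4. Distortion Risk Measures

**Theorem 4.1.** *Let $\mathfrak s=\mathfrak s_\mu$ be a distortion risk measure other than the mean. Then, as $h\to0$,*
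$$\Delta_{\mathfrak s}(h)\asymp h^{3/4}\gamma_\mu(\sqrt h)^{1/2}+\tau(h).$$
*The upper bound is attained by a backtest of the form $\{\limsup_n\mathbb A_n[\ell(Y)-\pi]\le\varepsilon(h)\}$, with $\ell$ not depending on $h$.*

It is convenient to replace $\gamma_\mu$ by
$$V_\mu(a)=\int_{\mathbb R}\mu([y,y+a])^2dy=\iint(a-|u-v|)^+\mu(du)\mu(dv).$$
Minkowski's inequality gives
$$V_\mu(ja)\le j^2V_\mu(a),\qquad j=1,2,\ldots.\tag{4.1}$$
Hence $V_\mu(a)\le a\gamma_\mu(a)\le V_\mu(2a)\le4V_\mu(a)$. The first term in the theorem therefore has the same order as
$$\omega(h)=\sqrt{hV_\mu(\sqrt h)}.$$
By the Cauchy–Schwarz inequality $V_\mu(a)\ge a^2/(1+a)$, so $\omega(h)\ge ch$. For light tails the theorem thus reduces to (1.1).

### 4.1 A Bahadur representation under an entropy constraint

Let $\mu_0$ be the restriction of $\mu$ to $[\alpha,1-\alpha]$. For $G\ll R$, let $\tilde G=G\circ Q$ be the distribution function of $R(Y)$ when $Y\sim G$. Define
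$$r_u(G)=\big[q_u(\tilde G)-u\big]-\big[u-\tilde G(u)\big].$$

**Lemma 4.2.** *There are $d>0$ and a function $\ell$ with $|\ell(y)|\le C(1+|y|)$ such that, whenever $D=D(G)\le d$ and $m_1(G)<\infty$,*
$$\mathfrak s_\mu(G)=\int\ell\,dG+\int Q'(u)\,r_u(G)\,\mu_0(du)+O(D),\tag{4.2}$$
$$\int|r_u(G)|\,\mu_0(du)\le\sqrt6\,\omega(D)+2D.\tag{4.3}$$

*Proof.* Take $\sqrt d\le\alpha/2$. For $u\in[\alpha,1-\alpha]$ put
$$\ell_u(y)=Q(u)+Q'(u)\big(u-\mathbf 1_{(y\le Q(u))}\big).$$
We have $q_u(G)=Q(q_u(\tilde G))$. So (2.3) and the Lipschitz property of $Q'$ give, uniformly in $u$,
$$q_u(G)=\int\ell_u\,dG+Q'(u)r_u(G)+O(D).$$

For the two end intervals we use the formula of Rockafellar and Uryasev (2002). For $b\in(0,1)$ and any $v$,
$$(1-b)v+\int(y-v)^+G(dy)-\int_b^1q_u(G)\,du=\int_{q_b(G)}^v(G(t)-b)\,dt,\tag{4.4}$$
and the right side lies between 0 and $|v-q_b(G)|\,|G(v)-b|$. Take $b\in\{\alpha,1-\alpha\}$ and $v=Q(b)$. By (2.3) the right side is then $O(D)$. Thus $\int_b^1q_u(G)du$ equals the $G$-expectation of a fixed function of linear growth, up to $O(D)$. The same is true of $\int_0^\alpha q_u(G)du$, by subtraction from the mean. Adding the three parts of $\mu$ proves (4.2).

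For (4.3) we may assume $D>0$. Put $a=\sqrt D$. For an interval $J$ let $D_J=\int_{J\cap(0,1)}H(\tilde G'(t))\,dt$, so that $D_{\mathbb R}=D$. If $J$ is the interval between $u$ and $q_u(\tilde G)$, then $|r_u|=\big||J|-\tilde G(J)\big|$, and $J\subset[u-a,u+a]$. By (2.4),
$$|r_u|\le\sqrt{2aD_{[u-a,u+a]}}+2D.$$
For each $y\in[u-a,u]$ we have $[u-a,u+a]\subset[y-a,y+2a]$. Averaging over such $y$ and applying the Cauchy–Schwarz inequality,
$$\int\sqrt{D_{[u-a,u+a]}}\,\mu_0(du)\le\frac1a\int\mu([y,y+a])\sqrt{D_{[y-a,y+2a]}}\,dy\le\frac1a\sqrt{V_\mu(a)\cdot3aD}.$$
This gives (4.3). □

### 4.2 Proof of the upper bound

By (4.1) and the monotonicity of $V_\mu$, we have $\omega(D)\le\omega(h)(1+2D/h)$ for all $D$. On dates with $D(F_k)\le d$, Lemma 4.2 therefore gives
$$\Big|\mathfrak s(F_k)-\int\ell\,dF_k\Big|\le C\,\omega(h)\big(1+D(F_k)/h\big).$$
On the other dates, which have upper frequency at most $h/d$, the left side is at most $C(1+m_1(F_k))$. Lemma 2.3 and (2.2) show that in every model of $\mathcal P_h$, almost surely,
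$$\limsup_n\big|\mathbb A_n[\mathfrak s(F)-\ell(Y)]\big|\le\varepsilon(h):=C\big(\omega(h)+\tau(h)\big).$$
So the set in the statement of the theorem is a backtest, and $U\le2\varepsilon(h)$ almost surely on it. □

### 4.3 Proof of the lower bound

We split $R$ into two distributions whose remainders $r_u$ are both nonnegative. Assume first that $\mu_0\ne0$. For small $a>0$ put
$$w(y)=\frac{\mu_0([y-a,y])}{\sqrt{V_{\mu_0}(a)}},\qquad W(u)=\int_0^uw(y)\,dy.$$
Then $\int w^2=1$ and $0\le W\le1$ on $[0,1]$. Also $a\,\mu_0([y-a,y])^2\le V_{\mu_0}(2a)\le4V_{\mu_0}(a)$, so $w\le2/\sqrt a$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near 0 and 1 and equals 1 on $[\alpha/2,1-\alpha/2]$. Define $G_\pm$ by
$$\tilde G_\pm(u)=u\mp b(u),\qquad b(u)=a\,\chi(u)\,(1+W(u)).$$
Since $|b'|\le C\sqrt a$, these are strictly increasing distribution functions for small $a$. Their average is the uniform distribution, so $\frac12(G_++G_-)=R$. Since $H(t)\le(t-1)^2$, we have $D(G_\pm)\le\int b'^2\le C_1a^2$. We choose $a=\sqrt{h/C_1}$.

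Let $u\in[\alpha,1-\alpha]$. The quantiles $u_\pm=q_u(\tilde G_\pm)$ satisfy $u_\pm=u\pm b(u_\pm)$, so they lie within $2a$ of $u$. In that range $\chi=1$, so $b$ is nondecreasing and at least $a$. Therefore
$$r_u(G_-)=b(u)-b(u_-)\ge0,\qquad r_u(G_+)=b(u_+)-b(u)\ge a\int_u^{u+a}w(y)\,dy.$$
Integrating,
$$\int r_u(G_+)\,\mu_0(du)\ge a\int w(y)\,\mu_0([y-a,y])\,dy=a\sqrt{V_{\mu_0}(a)}.$$

Now apply (4.2) to $G_+$, $G_-$ and $R$. The terms in $\ell$ cancel, and $Q'$ is bounded below on $[\alpha,1-\alpha]$. Hence
$$\tfrac12\big(\mathfrak s(G_+)+\mathfrak s(G_-)\big)-\mathfrak s(R)\ge c\,a\sqrt{V_{\mu_0}(a)}-Ch.$$
As $\mu-\mu_0$ has a bounded density, $\sqrt{V_{\mu_0}(a)}\ge\sqrt{V_\mu(a)}-Ca$. Use Lemma 2.2 with $F=R$, and with $G=G_\pm$ equally likely. Together with (4.1), it gives
$$\Delta_{\mathfrak s}(h)\ge c\,\omega(h)-Ch.$$
If $\mu_0=0$ this inequality is trivial, because then $\omega(h)=O(h)$.

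Finally, $\mu$ is not uniform, so $\mathfrak s$ differs from the mean on some two-point distribution. Theorem 3.1 gives $\Delta_{\mathfrak s}(h)\ge c\tau(h)\ge ch$. A suitable convex combination of the two lower bounds completes the proof. □

In this construction the supervisor sees i.i.d. losses from the benchmark, together with the benchmark's own risk figure. The understatement arises because the true distribution is $G_+$ on some dates and $G_-$ on the others.

### 4.4 Examples

We take light tails first, and continue to exclude the mean.

(i) As $a\to0$, $\gamma_\mu(a)\to\sum_u\mu(\{u\})^2$. So the worst order $h^{3/4}$ occurs exactly when $\mu$ has an atom, that is, when the risk measure contains VaR as a component.

(ii) The quantity $V_\mu(a)/a^2$ is the squared $L_2$ norm of $\mu$ smoothed over a window of length $a$. So the best order $h$ occurs exactly when $\mu$ has a square-integrable density. This includes CVaR and range VaR.

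(iii) If $\mu$ is a Cantor measure of dimension $\kappa\in(0,1)$ placed inside $(0,1)$, then $\gamma_\mu(a)\asymp a^\kappa$ and the order is $h^{(3+\kappa)/4}$. So every exponent between $3/4$ and 1 occurs.

The theorem also quantifies the objection that CVaR depends on an unobserved tail. The orders are as follows.

| Benchmark | VaR | CVaR |
|---|---|---|
| Light tails | $h^{3/4}$ | $h$ |
| Power tails, $p\ge4$ | $h^{3/4}$ | $(h/\log\frac1h)^{1-1/p}$ |
| Power tails, $1<p<4$ | $(h/\log\frac1h)^{1-1/p}$ | $(h/\log\frac1h)^{1-1/p}$ |

Heavy tails do make CVaR harder to verify. However, by Theorem 3.1 they impose the same term on VaR, and on every risk measure except the mean. In all three cases CVaR has the best order available.

## 5. Quantile Forecasting

For $\mathrm{VaR}_\beta$ we can find the leading constant. Write $q=Q(\beta)$ and $\sigma^2=\beta(1-\beta)$. For a forecast $x$ put $z(x)=R(x)-\beta$. Let $\Psi$ be the countable family consisting of the functions
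$$1,\qquad z(x)\mathbf 1_{(|z(x)|\le\lambda)}\quad(\lambda\in(0,1]\text{ rational}),\qquad|x|\mathbf 1_{(x<-|q|-1)}.$$
Let $A^*$ be the set on which
$$\sup_n\mathbb A_n[|\pi|^p]<\infty\quad\text{and}\quad\mathbb A_n\big[\psi(\pi)(\beta-\mathbf 1_{(Y\le\pi)})\big]\to0\ \text{ for all }\psi\in\Psi.$$
This is a conditional calibration test in the sense of Nolde and Ziegel (2017), and it does not depend on $h$ or $B$. A correct forecaster has $F_k(\pi_k)=\beta$ and $|\pi_k|^p\le Cm_p(F_k)$. So by (2.2), $A^*$ is a backtest in every $\mathcal P_h$.

**Theorem 5.1.** *Suppose that the benchmark has light tails, or has power tails with $p\ge4$. Then, as $h\to0$,*
$$\Delta_{\mathrm{VaR}_\beta}(h)\sim\frac{2^{5/4}\,3^{-3/4}\,(\beta(1-\beta))^{1/4}}{f(q)}\;h^{3/4},$$
*and $A^*$ attains this rate and constant.*

*Proof.* The upper bound is Proposition A.1, since $\tau(h)=o(h^{3/4})$.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $h'=(1-\varepsilon)h$. Define $a$ and $\eta$ by
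$$a=\sigma\sqrt{2h'/3},\qquad a\eta^2=4h'/3,$$
so that $\eta\asymp h^{1/4}$. Give $\tilde G_+$ the density
$$1-\frac a\beta\ \text{ on }[0,\beta],\qquad1-\eta\ \text{ on }(\beta,\beta+a],\qquad1+\frac{a(1+\eta)}{1-\beta-a}\ \text{ on }(\beta+a,1],$$
and give $\tilde G_-$ the density
$$1+\frac{a(1-\eta)}{\beta-a}\ \text{ on }[0,\beta-a],\qquad1+\eta\ \text{ on }(\beta-a,\beta],\qquad1-\frac a{1-\beta}\ \text{ on }(\beta,1].$$

Then $\tilde G_\pm(\beta)=\beta\mp a$, so $F=\frac12(G_++G_-)$ has $\beta$-quantile $q$. All the densities tend to 1 uniformly. Hence $m_p(F)\le B$ for small $h$, and
$$D(G_\pm)\sim\frac{a^2}{2\sigma^2}+\frac{a\eta^2}2=h'.$$
So $D(G_\pm)\le h$ for small $h$, and $D(F)\le h$ by convexity.

Reading off the quantiles, $q_\beta(\tilde G_\pm)=\beta\pm a+a\eta(1+o(1))$. Since $a^2=o(a\eta)$,
$$\tfrac12\big(q_\beta(G_+)+q_\beta(G_-)\big)-q\sim\frac{a\eta}{f(q)}=\frac{\sqrt{2\sigma}\,(2h'/3)^{3/4}}{f(q)}.$$
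Apply Lemma 2.2, and then let $\varepsilon\to0$. □

Kiefer (1967) found the same constant in the law of the iterated logarithm for the remainder in Bahadur's representation of a sample quantile, with $n^{-1}\log\log n$ in place of $h$. Here it arises by spending one third of the entropy on displacing the quantile, and two thirds on changing the density over the interval that the quantile crosses.

## 6. Finite Families of Models

We now remove the benchmark and fix the sample size $n$. Let $\mathcal F^*$ be the set of distributions on $[0,1]$ with density between $\frac12$ and 2. Consider a family $\mathcal P$ of at most $N$ laws for $(Y_1,\ldots,Y_n)$. The filtration is that of the losses, and all conditional distributions lie in $\mathcal F^*$.

A backtest $A$ must now pass correct forecasts with probability at least $0.9$ under each law in $\mathcal P$. The undetectable understatement is the infimum of those $\theta\ge0$ for which some backtest satisfies
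$$\mathbb P\big[A\cap\{\mathbb A_n[\mathfrak s(F)-\pi]>\theta\}\big]\le0.1$$
for every law in $\mathcal P$ and every forecaster. Let $\Delta_{\mathfrak s}(n,N)$ be its supremum over all such families.

**Theorem 6.1.** *There is $N_0$ such that, for $N\ge N_0$ and $\log N\le n$,*
$$\Delta_{\mathrm{VaR}_\beta}(n,N)\asymp\sqrt{\frac{\log N}n},\qquad\Delta_{\mathrm{CVaR}_\beta}(n,N)\asymp\frac1{\sqrt n}+\frac{\log N}n.$$
*Both $N_0$ and the implied constants depend only on $\beta$.*

*Proof.* **Upper bounds.** Suppose that a function $T$ of the losses estimates $\mathbb A_n[\mathfrak s(F)]$ with mean absolute error at most $\varepsilon$ under each law. By Markov's inequality, $\{T-\mathbb A_n[\pi]\le10\varepsilon\}$ is then a backtest, and it achieves $\theta=20\varepsilon$.

Let $R_k\in\mathcal F^*$ be the conditional distributions of the uniform mixture of $\mathcal P$. Let $D_k$ be the relative entropy of $F_k$ with respect to $R_k$. Each law has likelihood ratio at most $N$ against the mixture, so the chain rule gives the familiar bound $\mathbb E\sum_kD_k\le\log N$ (see Yang and Barron, 1999).

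Put $v_k=q_\beta(R_k)$. Pinsker's inequality and the lower bound on the densities give
$$|F_k(v_k)-\beta|\le\sqrt{D_k/2},\qquad|q_\beta(F_k)-v_k|\le\sqrt{2D_k}.$$
For VaR take $T=\mathbb A_n[v]$, which has $\varepsilon=\sqrt{2\log N/n}$. For CVaR take $T=\mathbb A_n[v+(Y-v)^+/(1-\beta)]$. By (4.4) its $k$th term has conditional bias at most $D_k/(1-\beta)$. Bounding the martingale part in $L_2$, we may take $\varepsilon=(n^{-1/2}+\log N/n)/(1-\beta)$.

**A covering step.** We use the random coding argument of channel resolvability (Han and Verdú, 1993). For $e\in\{+,-\}^n$ let $P_e=\bigotimes_kG_{k,e_k}$, and let $\bar P$ be the average of all the $P_e$. Let $\chi_k^2$ be the $\chi^2$ divergence of $G_{k,\pm}$ from $\frac12(G_{k,+}+G_{k,-})$, which is the same for both signs. Suppose that
$$\prod_k(1+\chi_k^2)\le\sqrt N.\tag{6.1}$$
Draw $N-1$ sign sequences independently and uniformly, and let $\hat P$ be the average of the corresponding $P_e$. Computing the variance of $d\hat P/d\bar P$ gives $\mathbb E\chi^2(\hat P,\bar P)\le\sqrt N/(N-1)$. For large $N_0$, the expected total variation distance between $\hat P$ and $\bar P$ is therefore at most $0.05$.

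**Lower bound for VaR.** Choose $q<\beta$ so close to $\beta$ that $f_-=\beta/q<2$ and $f_+=(1-\beta)/(1-q)>\frac12$. Note that $f_+<1<f_-$. Let $R$ have density $f_-$ on $[0,q]$ and $f_+$ on $(q,1]$. Obtain $G_\pm$ by multiplying these two values by $1\mp a/\beta$ and $1\pm a/(1-\beta)$ respectively. Then $\frac12(G_++G_-)=R$, the $\chi^2$ divergence is $a^2/\sigma^2$, and
$$q_\beta(G_\pm)=q\pm a/f_\pm+O(a^2).$$

Take $a=c\sqrt{\log N/n}$ with $c$ small, and use $G_\pm$ on every date. Then $G_\pm\in\mathcal F^*$ and (6.1) holds. The average of the two quantiles exceeds $q$ by at least $2c_1a$, for some $c_1>0$.

Call $e$ *good* if the constant forecast $q$ understates by more than $c_1a$ under $P_e$. By Chebyshev's inequality, a random $e$ fails to be good with probability $O(1/n)$. This is at most $0.05$ for large $N_0$, because $n\ge\log N_0$. So we can choose $N-1$ sequences for which the total variation distance and the proportion that are not good add up to at most $0.1$.

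Let $\mathcal P$ consist of these $P_e$ and $\bar P=R^{\otimes n}$. The forecast $q$ is correct under $\bar P$, so it passes there with probability at least $0.9$. It follows that it passes with probability at least $0.8$ under some good $P_e$. Hence $\Delta\ge c_1a$.

**Lower bound for CVaR.** Consider the two i.i.d. models with densities 1 and $1+cn^{-1/2}(2y-1)$. For small $c$ they are within $0.1$ in total variation, and their CVaRs differ by an amount of order $n^{-1/2}$. This gives the first term.

For the second, choose $G_\pm\in\mathcal F^*$ with the same CVaR $x$ and different $\beta$-quantiles. For example, perturb the uniform density slightly to move its quantile, and restore its CVaR by moving mass within the upper tail. By (4.4), CVaR is the minimum over $v$ of a functional that is affine in the distribution. The minimisers for $G_+$ and $G_-$ are unique and distinct, so $\frac12(G_++G_-)$ has CVaR $x+c_2$ with $c_2>0$.

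Use $G_\pm$ on the first $m=\lfloor\frac12\log N\rfloor$ dates, and $G_+$ for both signs afterwards. Since $1+\chi_k^2\le2$ on the first $m$ dates, (6.1) holds. Let $\mathcal P$ consist of $\bar P$ and of $N-1$ laws $P_e$ whose average is within $0.05$ of $\bar P$. The constant forecast $x$ is correct under every $P_e$. It therefore passes with probability at least $0.85$ under $\bar P$, where it understates by $c_2m/n$. □

Thus CVaR can be verified at the parametric rate in families of up to $e^{\sqrt n}$ models, while for VaR this requires bounded $N$. The exponent for VaR is $\frac12$ here, rather than $\frac34$, because a density in $\mathcal F^*$ may jump at the quantile.

## 7. What Elicitability Provides

Our lower bounds for VaR use errors of both signs, which cancel in the count of exceedances but not in the capital. When such cancellation is excluded, the advantage described by Davis is real. To see this, suppose that $F_k\in\mathcal F^*$ and $\pi_k\in[0,1]$, so that
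$$|q_\beta(F_k)-\pi_k|\le2\,|F_k(\pi_k)-\beta|.$$
If all the errors have the same sign, the ordinary coverage test forces their average to zero. If each forecast is followed by two independent losses, the product of the two centred exceedance indicators has conditional mean $(F_k(\pi_k)-\beta)^2$. Testing this product forces even the average absolute error to zero. The limits found here belong to the situation that Davis stressed, in which there is one observation per forecast and the distribution may change at every step.

Two qualifications remain. First, the distributions that produce the order $h^{3/4}$ have density ratios uniformly close to 1, but they vary on the scale $\sqrt h$. A uniform smoothness assumption may therefore narrow the gap between VaR and CVaR. Second, apart from Theorem 5.1 we have determined orders and not constants, so the results do not rank the two measures at a given numerical value of $h$.

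## Appendix A. The Upper Bound for VaR

**Proposition A.1.** *For every $\varepsilon'>0$ there is a constant $C'$ with the following property. For all small $h$, every model in $\mathcal P_h$ and every forecaster, almost surely on $A^*$,*
$$f(q)\,U\le\big(\sqrt{2\sigma}\,(2/3)^{3/4}+\varepsilon'\big)h^{3/4}+C'\tau(h).$$

*Proof.* We suppress the date and write
$$x=\pi_k,\quad G=F_k,\quad D=D(G),\quad z=R(x)-\beta,\quad g=\beta-G(x),\quad v=z+g=R(x)-G(x).$$
Fix a path in $A^*$ on which (2.1) holds, and on which the conclusion of (2.2) holds for each $\psi\in\Psi$. Choose a subsequence of $n$ along which $U$ is attained and the finitely many bounded averages used below all converge. Let $\mathsf E$ denote the limiting average along it. Then
$$\mathsf ED\le h,\qquad\mathsf E[\psi(x)g]=0\quad(\psi\in\Psi).$$

Taking $\psi=1$ gives
$$f(q)U=\mathsf E[Z],\qquad Z=f(q)\big(q_\beta(G)-x\big)-g.$$
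Taking $\psi=z$ gives $\mathsf Ez^2=\mathsf E[zv]$. By the Cauchy–Schwarz inequality and (2.3),
$$\mathsf Ez^2\le\mathsf Ev^2\le h/2.\tag{A.1}$$

Fix $\varepsilon\in(0,1)$ and put $b=|q|+1$. Choose a small $d>0$, and then a rational $\lambda>0$ with $\lambda\le\varepsilon d$ and $\lambda<\beta-R(-b)$. Call a date *regular* if $|z|\le\lambda$ and $D\le d$, and let $L$ be the set of regular dates. By (2.3), if $d$ is small enough then on regular dates $R(x)$, $G(x)$ and $R(q_\beta(G))$ all lie in a compact subinterval of $(0,1)$ on which $u(1-u)\le(1+\varepsilon)\sigma^2$. Constants below may depend on $\varepsilon$.

*Irregular dates.* By (A.1) these have frequency at most $h/(2\lambda^2)+h/d$. They include every date with $x<-b$. On all dates
$$Z\le C(1+m_1(G))+f(q)\,|x|\mathbf 1_{(x<-b)}.$$
Use the last function in $\Psi$, together with the bound $|x|G(x)\le m_1(G)$ for $x<0$. This gives
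$$\beta\,\mathsf E[|x|;\,x<-b]=\mathsf E[|x|G(x);\,x<-b]\le\mathsf E[m_1(G);L^c].$$
The proof of Lemma 2.3 applies equally to $\mathsf E$, and so
$$\mathsf E[Z;L^c]\le C\tau(h).\tag{A.2}$$

*Regular dates.* Let $D_1$ be the relative entropy of the Bernoulli distribution with parameter $G(x)$ with respect to that with parameter $R(x)$. Put $D_2=D-D_1\ge0$. By Taylor's formula,
$$v^2\le2(1+\varepsilon)\sigma^2D_1.\tag{A.3}$$

Let $J$ be the interval between $x$ and $q_\beta(G)$, and put $t=R(q_\beta(G))-R(x)$. Then $tg\ge0$, $G(J)=|g|$ and $R(J)=|t|$. Let $S$ be the half-line with endpoint $x$ that contains $J$, and put $\rho=G(S)/R(S)=1+O(|v|)$. The chain rule for relative entropy gives
$$D_2\ge\int_SH\Big(\frac{dG}{d(\rho R)}\Big)\,d(\rho R).$$
So (2.4), with $\nu=\rho R$, yields
$$|\rho t-g|\le\sqrt{2|g|D_2}+2D_2.$$

By (2.3), $|t|\le|z|+\sqrt{D/2}$, and hence $|(\rho-1)t|\le C(D+z^2)$. Expanding $Q$ at $\beta$ gives $f(q)(q_\beta(G)-x)=t+O(D+z^2)$. Therefore, on $L$,
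$$Z\le\sqrt{2|g|D_2}+C(D+z^2).\tag{A.4}$$

*Dividing the entropy.* Put $h_1=\mathsf E[D_1;L]$, so that $\mathsf E[D_2;L]\le h-h_1$. Since $\mathsf E[zg;\,|z|\le\lambda]=0$,
$$|\mathsf E[zg;L]|=\big|\mathsf E[zg;\,|z|\le\lambda,\,D>d]\big|\le\lambda h/d\le\varepsilon h.$$
As $g^2=v^2-z^2-2zg$, (A.3) now gives
$$\mathsf E[g^2;L]\le2(1+\varepsilon)\sigma^2h_1+2\varepsilon h.$$
Combine this with (A.1), (A.2) and (A.4), and apply the Cauchy–Schwarz inequality twice. The result is
$$f(q)\,U\le\sqrt2\,\big(2(1+\varepsilon)\sigma^2h_1+2\varepsilon h\big)^{1/4}(h-h_1)^{1/2}+C\tau(h).$$

When $\varepsilon=0$, the first term is largest at $h_1=h/3$, where it equals $\sqrt{2\sigma}\,(2h/3)^{3/4}$. Its maximum over $h_1\in[0,h]$, divided by $h^{3/4}$, does not depend on $h$ and is continuous in $\varepsilon$. Taking $\varepsilon$ small proves the proposition. □

## References

Acerbi, C. and B. Szekely (2017). General properties of backtestable statistics. SSRN preprint.

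Acerbi, C. and B. Szekely (2019). The minimally biased backtest for ES. *Risk*.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Davis, M. H. A. (2016). Verification of internal risk measure estimates. *Statistics & Risk Modeling* 33, 67–93. arXiv:1410.4382.

Dawid, A. P. and V. Vovk (1999). Prequential probability: principles and properties. *Bernoulli* 5, 125–162.

Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106, 746–762.

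Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, T. S. and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 752–772.

Holzmann, H. and M. Eulert (2014). The role of the information set for forecasting, with applications to risk management. *Ann. Appl. Statist.* 8, 595–621.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Kou, S. and X. Peng (2016). On the measurement of economic tail risk. *Operations Research* 64, 1056–1072.

Nolde, N. and J. F. Ziegel (2017). Elicitability and backtesting: perspectives for banking regulation. *Ann. Appl. Statist.* 11, 1833–1874.

Oestmann, D. and T. Dickhaus (2026). On e-backtesting: generalizations and sample size determination. arXiv:2609.05089.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *J. Banking & Finance* 26, 1443–1471.

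Wang, Q., R. Wang and J. Ziegel (2025). E-backtesting. arXiv:2209.00991.

Wang, R. and J. Yu (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16, 419–441.

Yang, K. H. and A. K. Zentefis (2024). Monotone function intervals: theory and applications. *American Economic Review* 114, 2239–2270.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
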